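# THE COST OF AVOIDING INVERSIONS IN SUBTRACTION-FREE ALGORITHMS FOR *M*-MATRIX ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating-directional doubling algorithm (ADDA) of Wang, Wang, and Li (*SIAM J. Matrix Anal. Appl.*, 33 (2012), pp. 170–194) for an *M*-matrix algebraic Riccati equation inverts matrices at every step. Its specialization to Sylvester equations, once set up, only adds and multiplies nonnegative matrices. We ask what it costs to solve the Riccati equation with these two operations alone, by formulas that do not depend on the size of the equation. Let the coefficient *M*-matrix have diagonal entries at most 1 and row sums at least $\delta$, and let $\varepsilon\le\delta$ be the tolerance in the $\infty$-norm. With $k=\log_2(\delta^{-1}\log_2\varepsilon^{-1})$, ADDA uses $O(k)$ products and inversions. It is proved that every algorithm of the restricted kind needs $\Omega(k^2/\log k)$ products in the worst case. A new algorithm attains this order when $\log_2\log_2\varepsilon^{-1}\le k^{2/3}$. It is also shown that an iteration of this kind, if it uses boundedly many products per step and stays below the solution in every size, cannot converge quadratically even on all nonsingular scalar equations.

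**Key words.** matrix Riccati equation, *M*-matrix, doubling algorithm, inverse-free algorithm, subtraction-free algorithm, lower bound

**AMS subject classifications.** 15A24, 65F45, 68Q17

## 1. Introduction

We consider the *M-matrix algebraic Riccati equation* (MARE)

$$XDX-AX-XB+C=0,\qquad W=\begin{pmatrix}B&-D\\-C&A\end{pmatrix},\tag{1.1}$$

where $A$ is $n\times n$, $B$ is $m\times m$, and $W$ is a nonsingular *M*-matrix. The solution of interest is the minimal nonnegative one, $\Phi$ [7]. After a diagonal similarity and a scaling, $W$ belongs for some $\delta>0$ to the class $\mathcal W_\delta$ of matrices, of all sizes $m$ and $n$, such that

$$N\overset{\rm def}{=}I-W=\begin{pmatrix}Q&D\\C&P\end{pmatrix}\ge0,\qquad\|N\|_\infty\le1-\delta.\tag{1.2}$$

Here $P=I-A$ and $Q=I-B$.

Doubling algorithms for (1.1) were developed by Guo, Lin, and Xu [8], by Bini, Meini, and Poloni [3], and by Wang, Wang, and Li [18]. The ADDA of [18] is the fastest of the three and remains the standard method for dense problems [10]. After an initial setup, it iterates

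$$\begin{aligned}E_{j+1}&=E_j(I-Y_jX_j)^{-1}E_j,&X_{j+1}&=X_j+F_j(I-X_jY_j)^{-1}X_jE_j,\\F_{j+1}&=F_j(I-X_jY_j)^{-1}F_j,&Y_{j+1}&=Y_j+E_j(I-Y_jX_j)^{-1}Y_jF_j.\end{aligned}\tag{1.3}$$

The $X_j$ increase to $\Phi$ quadratically. Apart from the inversions, and up to the signs of $E_0$ and $F_0$, (1.3) only adds and multiplies nonnegative matrices. The inversions are therefore the one place where cancellation can occur, and accurate implementations use GTH-like elimination and auxiliary vectors to prevent it [1, 10, 13, 19].

When $D=0$ the difficulty disappears. In [18, section 4], (1.3) reduces to the alternating-directional Smith method (ADSM), a refinement of [17]:

$$E_{j+1}=E_j^2,\qquad F_{j+1}=F_j^2,\qquad X_{j+1}=X_j+F_jX_jE_j.\tag{1.4}$$

This iteration is quadratically convergent, subtraction-free, and inverse-free. Does the Riccati equation have an iteration with all three properties? If not, how many products does it take to do without the inversions?

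Any two of the properties can be had. ADDA has the first two. The Newton–Schulz iteration for the matrix sign function is inverse-free and locally quadratically convergent, but it subtracts [9, Chapter 5]. The fixed-point iteration $X\leftarrow\frac12(C+PX+XQ+XDX)$ has the last two.

Throughout, the tolerance $\varepsilon$ satisfies

$$0<\varepsilon\le\delta\le\tfrac14,\qquad\text{and we put}\quad k=\log_2\big(\delta^{-1}\log_2\varepsilon^{-1}\big).\tag{1.5}$$

ADDA reaches this tolerance on $\mathcal W_\delta$ within $\lceil k\rceil$ steps. Expanding each inverse in a Neumann product gives an algorithm with $O(k^2)$ products. We consider all algorithms that build their output from $I,P,Q,C,D$ by products and nonnegative linear combinations, with the same formulas in every size. In exact arithmetic and for large $k$, we prove the following.

1. Reaching the tolerance on all of $\mathcal W_\delta$ takes $\Omega(k^2/\log k)$ products. If $q$ inversions like those in (1.3) are allowed in addition to $s$ products, then $s+qk=\Omega(k^2/\log k)$.
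2. If $\log_2\log_2\varepsilon^{-1}\le k^{2/3}$, for instance if $\varepsilon$ is a fixed power of $\delta$, then $O(k^2/\log k)$ products suffice. In this range the lower bound is sharp, and the order $k^2$ obtained by expanding the inverses in ADDA is not optimal.
3. Suppose an iteration uses boundedly many products per step and never exceeds $\Phi$. Then it fails to have convergence order greater than one on *every* equation with $N>0$, including scalar ones.

We know of no earlier bound of this kind for matrix equations. The closest results come from complexity theory. Fomin, Grigoriev, and Koshevoy [6] showed that division can shorten scalar subtraction-free computations exponentially. Cseresnyes and Seiwert [5] bounded the length of regular expressions for the balanced bracket words of one fixed length. Such words also underlie $\Phi$, but our algorithms may reuse intermediate results, mix words of all lengths, and make errors.

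Our lower bound uses parse trees, as Jerrum and Snir [11] do, and an exchange of subwords in the spirit of [14]. Its test words are stretched binary trees, which appear in a different problem in [4]. Our algorithm is a higher-radix form of logarithmic reduction [12]. It obtains a sequence of inverses by continuation, a familiar device in matrix inversion [15].

Section 2 defines the class of algorithms and expands $\Phi$ in a power series. The lower bounds are proved in section 3, and the new algorithm is developed in section 4. Section 5 compares it with ADDA and ADSM, and section 6 contains concluding remarks.

**Notation.** Matrix inequalities are entrywise, $X_{(i,j)}$ is an entry of $X$, $e_i$ is the $i$th coordinate vector, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the $\infty$-norm, $\rho(\cdot)$ for the spectral radius, and $\log$ for $\log_2$. All implied constants are absolute.

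## 2. Preliminary results

### 2.1. Positive programs

A *positive program* is a finite list of matrices, each of which is

1. one of the inputs $I_m,I_n,P,Q,C,D$;
2. a combination $aZ+a'Z'$ of earlier matrices, with constants $a,a'\ge0$; or
3. a product of two earlier matrices.

The last matrix is the output $\widehat X$. An *extended program* may also contain

4. an inverse $(I-Z)^{-1}$, where $Z$ is an earlier matrix with $\rho(Z)<1$ for every $W\in\mathcal W_\delta$.

The list and its constants may depend on $\delta$ and $\varepsilon$, but not on $W$, $m$, or $n$. Linear combinations are not counted in the cost.

The first lemma gives the price of removing inversions in the standard way. Its proof applies to any set of nonnegative inputs.

**LEMMA 2.1.** *Consider an extended program with $r$ lines, including $s$ products and $q$ inversions, whose constants are at most 1. Suppose that on $\mathcal W_\delta$ all its matrices have norm at most $M\ge2$, and that the $i$th inversion has $\|Z\|\le1-1/\kappa_i$ with $1\le\kappa_i\le M$. For $0<\eta\le\frac12$, there is a positive program with*

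$$s+O\Big(\sum_i\log\kappa_i+q\log r+q\log\log(M/\eta)\Big)$$

*products whose output lies below the original output and within $\eta$ of it.*

*Proof.* Let $\nu_i$ be the least positive integer with $2^{\nu_i}\ge\kappa_i\ln(M^{2r+1}/\eta)$. Replace the $i$th inverse by

$$\sum_{p<2^{\nu_i}}Z^p=(I+Z)(I+Z^2)\cdots\big(I+Z^{2^{\nu_i-1}}\big),\tag{2.1}$$

which takes $2(\nu_i-1)$ products. By induction, each new matrix lies between 0 and the old one. The omitted tail in (2.1) has norm at most $\kappa_i\exp(-2^{\nu_i}/\kappa_i)\le\eta M^{-2r}$.

A combination, a product, and an exact inversion magnify the largest earlier error by at most $2$, $2M$, and $M^2$, respectively. The final error is thus at most $\eta M^{-2r}\sum_{i<r}M^{2i}\le\eta$. ∎

### 2.2. A power series for $\Phi$

We also treat $P,Q,C,D$ as noncommuting letters. For a word $w=w_1\cdots w_r$, let $|w|=r$, and let $w(W)$ be the corresponding matrix product.

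Call $w$ *admissible* if there are signs $\sigma_0=+1,\sigma_1,\dots,\sigma_r=-1$ such that $w_i$ is $P$, $C$, $Q$, or $D$ according as $(\sigma_{i-1},\sigma_i)$ is $(+,+)$, $(+,-)$, $(-,-)$, or $(-,+)$. For such a word, take independent exponential variables $\xi_i$ of mean 1 and set

$$S_i=\sum_{l=0}^i\sigma_l\xi_l,\qquad\varphi(w)=\Pr\{S_0>0,\dots,S_{r-1}>0,\ S_r\le0\}.\tag{2.2}$$

Put $\varphi(w)=0$ for all other words.

We use the following known interpretation of $\Phi$ ([16, Theorem 2]; see also [2, section 2]). Let a Markov chain have the possibly defective generator $-W$. Let a level rise at unit speed in the states of $A$ and fall at unit speed in those of $B$. Then $\Phi_{(i,j)}$ is the probability that, starting in state $i$ of $A$, the level first returns to its initial value in state $j$ of $B$.

**LEMMA 2.2.** *For $W\in\mathcal W_\delta$, we have $\Phi=\sum_w\varphi(w)\,w(W)$ and $\|\Phi\|\le1-\delta$.*

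*Proof.* Since $-W=N-I$, the chain may be taken to jump according to $N$ at the times of a Poisson process of rate 1. Classify the returning paths by the blocks of $N$ used in their jumps. This gives the series. The norm bound holds because a returning path survives at least one jump. ∎

Every matrix of a positive program is a polynomial $f=\sum_wf(w)w$ with nonnegative coefficients. For an extended program it is a formal series with nonnegative coefficients. Indeed, if $Z=z_0I+Z'$ with $Z'$ free of constant term, then taking $W=I$ shows that $z_0<1$, and

$$(I-Z)^{-1}=(1-z_0)^{-1}\sum_{p\ge0}\big(Z'/(1-z_0)\big)^p.\tag{2.3}$$

As all terms are nonnegative, these series sum to the computed matrices on $\mathcal W_\delta$.

**LEMMA 2.3.** *Let $f$ be the output series of an extended program. For every word $w$ there is a $W\in\mathcal W_\delta$ with $m=n=|w|+1$ such that*

$$(\widehat X-\Phi)_{(1,m)}=(1-\delta)^{|w|}\,[f(w)-\varphi(w)].$$

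*Proof.* Give each letter $Z$ the value $(1-\delta)\sum_{i:\,w_i=Z}e_ie_{i+1}^{\rm T}$. Each row of $N$ has at most one nonzero entry, so (1.2) holds. The $(1,m)$ entry of $u(W)$ is $(1-\delta)^{|w|}$ for $u=w$ and zero for every other word $u$. ∎

## 3. Lower bounds

We construct about $k/\log k$ words that have the same shape but very different scales. Each of them forces $\Omega(k)$ products, and no product is counted for two scales.

### 3.1. Framework

Let $t$ be an integer exceeding a sufficiently large absolute constant $t_0$, and set

$$\Delta=8^t,\qquad L=2^{5t+3},\qquad J=\Big\lfloor\frac t{4\log t}\Big\rfloor,\qquad\ell_j=t^{4j}\Delta\quad(1\le j\le J).\tag{3.1}$$

Note that $\ell_j\le16^t$.

The *height* $h(w)$ of a word is its number of $P$'s minus its number of $Q$'s. The *profile* of $w$ is the sequence of heights $h_0,\dots,h_{|w|}$ of its prefixes.

For $\ell=\ell_j$, define

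$$z_0=P^\ell CQ^\ell,\qquad z_d=P^\ell z_{d-1}Dz_{d-1}Q^\ell\quad(1\le d\le t).\tag{3.2}$$

The word $z_t$ is admissible and has length $(2^{t+1}-1)(2\ell+1)\le L-\Delta$. Its $2^t$ letters $C$ all occur at the maximal height $(t+1)\ell$. Its letters $D$ occur at the heights $\ell,2\ell,\dots,t\ell$.

**LEMMA 3.1.**

(a) *If $|w|\le2L$ and $\varphi(w)>L^{-10}$, then the profile of $w$ is at least $-\Delta$ everywhere, and $h(w)\le\Delta$.*

(b) *For each $j$, changing the length of the last run of $Q$'s in $z_t$ by at most $\Delta$ gives a word $w^{(j)}$ with $\varphi(w^{(j)})\ge1/(4\Delta)$.*

*Proof.* Let $w$ be admissible with $|w|\le2L$. The mean of $S_i$ in (2.2) is $h_i+(\sigma_0+\sigma_i)/2$. For $|\lambda|\le\frac12$,

$$\mathrm E\,e^{\lambda(\xi_l-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}.$$

There are at most $3L$ sums $S_i$, each with at most $3L$ terms. Apply the exponential Markov inequality, with $\lambda=\pm\Delta/(12L)$, to deviations of $\Delta/2$ from the mean. It shows that the event

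$$\mathcal G=\{|S_i-h_i|<\Delta\text{ for all }i\}$$

fails with probability at most $6L\exp(-\Delta^2/(48L))$. Since $\Delta^2/L=2^{t-3}$, this is at most $L^{-10}$.

(a) The event in (2.2) must meet $\mathcal G$. Hence $h_i>-\Delta$ for $i<|w|$, and $h(w)<\Delta$. Consecutive heights are integers that differ by at most 1, so also $h(w)\ge-\Delta$.

(b) Take $w=z_tQ^\Delta$. The $S_i$ are positive along the first run of $P$'s. On $\mathcal G$ they are also positive wherever $h_i\ge\Delta$, and the last one is negative. So on $\mathcal G$ the first index with $S_i\le0$ is one of the $2\Delta$ indices in the last run for which $-\Delta\le h_i<\Delta$. One of these has probability at least $1/(4\Delta)$. Let $w^{(j)}$ be the corresponding prefix. ∎

### 3.2. Analysis

For the next two lemmas, let $f$ be the output of a positive program with $s\le t^2$ products, and suppose that

$$|f(w)-\varphi(w)|\le L^{-10}\qquad\text{for all }|w|\le2L.\tag{3.3}$$

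Then $f(w^{(j)})\ge1/L$ by Lemma 3.1(b).

We first separate the constant terms, using

$$(aI+Z)(a'I+Z')=aa'I+aZ'+a'Z+ZZ'.$$

This rewrites the program in terms of *gates* $g_1,\dots,g_s$. Each $g_i$ is the product of two nonnegative linear combinations of the letters and $g_1,\dots,g_{i-1}$. Apart from a constant term, $f$ is a nonnegative linear combination of letters and gates.

Expanding all products expresses $f(w)$ as the total weight of the *parse trees* of $w$. These are binary trees whose leaves spell $w$ and whose internal nodes are labeled by gates, with indices decreasing away from the root. The weight of a tree is the product of the combination coefficients it uses. Each node covers a nonempty segment of $w$, and distinct nodes cover distinct segments.

Let $f_g(x,y)$ be the total weight of the trees in which one leaf is an unexpanded gate $g$, with the word $x$ to its left and $y$ to its right. The parse trees of $xuy$ in which a node labeled $g$ covers the displayed $u$ have total weight

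$$f_g(x,y)\,g(u)\le f(xuy).\tag{3.4}$$

Call such a node *heavy* if the left-hand side is at least $L^{-4}$.

For $w^{(j)}$ there are at most $sL^2<L^3$ choices of a gate and a segment. The trees having an internal node that is not heavy therefore weigh less than $1/L$ in total. Consequently we can fix a parse tree $\mathcal T_j$ of $w^{(j)}$ in which every internal node is heavy.

The *width* of a segment is the larger of the heights at its two ends, minus the least height on the segment. It depends only on the subword. A node of $\mathcal T_j$ is *wide* if its width exceeds $\ell_j/t^2$, and *narrow* otherwise.

**LEMMA 3.2.** *A gate that labels a wide node of $\mathcal T_j$ does not occur in $\mathcal T_i$ for any $i<j$.*

*Proof.* Suppose $g$ covers $u$ in $w^{(i)}=xuy$ and covers $u'$ in $w^{(j)}=x'u'y'$. Both nodes are heavy, so (3.4) gives

$$f(xu'y)\,f(x'uy')\ge f_g(x,y)g(u')\,f_g(x',y')g(u)\ge L^{-8}.$$

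Both new words have length at most $2L$. By (3.3), $f(x'uy')\le2$, and therefore

$$\varphi(xu'y)\ge\tfrac12L^{-8}-L^{-10}>L^{-10}.$$

Thus Lemma 3.1(a) applies to $xu'y$.

The profile of $w^{(i)}$ lies in $[-\Delta,H]$, where $H=(t+1)\ell_i$. Hence $h(x)\le H$ and $-h(y)\le H+\Delta$. In $xu'y$, the segment $u'$ starts at height $h(x)\le H$, ends at height $h(xu'y)-h(y)\le H+2\Delta$, and never goes below $-\Delta$. Its width is at most

$$H+3\Delta\le(t+4)\ell_i\le t^2\ell_i\le\ell_j/t^2.$$

So the node covering $u'$ is narrow. ∎

**LEMMA 3.3.** *At least $t/4$ different gates label wide nodes of $\mathcal T_j$.*

*Proof.* Write $\ell=\ell_j$. For a node $v$, let $p(v)$ be the number of $C$'s it covers, and let $\mu(v)\ell$ be the least height of the profile of $w^{(j)}$ on its segment. We claim that, when $p(v)\ge1$,

$$\log p(v)\le t+1-\mu(v),\tag{3.5a}$$

$$\log p(v)\ge t-1-\mu(v)\qquad\text{if }v\text{ is narrow}.\tag{3.5b}$$

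By (3.2), for $0<y\le t+1$, each maximal segment on which the profile is at least $y\ell$ contains exactly $2^{t+1-\lceil y\rceil}$ letters $C$. Taking $y=\mu(v)$ proves (3.5a) when $\mu(v)>0$. For $\mu(v)\le0$ it is trivial.

For (3.5b), take $y=\mu(v)+1$, which is positive because $\Delta<\ell$. The claim is trivial if $y>t+1$. Otherwise both ends of the narrow node $v$ lie below $y\ell$. Hence $v$ covers the whole maximal segment around any of its $C$'s, and $\log p(v)\ge t-y$.

Now descend from the root, always choosing a child with the larger value of $p$. Each step at most halves $p$, and the path ends at a leaf $C$ after at most $t^2$ steps. The root is narrow with $\mu\le0$. The leaf is narrow with $\mu=t+1$.

Consider two narrow nodes $v$ and $v'$ on the path with no narrow node between them.

If $v'$ is a child of $v$, the two segments share an end, so $\mu(v')-\mu(v)\le t^{-2}$. All such steps together raise $\mu$ by at most 1.

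If $r\ge1$ wide nodes lie between them, then $\log p(v')\ge\log p(v)-r-1$. By (3.5),

$$\mu(v')-\mu(v)\le r+3\le4r.$$

Since $\mu$ rises by at least $t+1$ in total, the path contains at least $t/4$ wide nodes. Labels along a path are distinct. ∎

**LEMMA 3.4.** *If the output series of an extended program with $s$ products and $q$ inversions satisfies (3.3), then*

$$s+11tq\ge\frac{t^2}{20\log t}.$$

*Proof.* Truncate each series (2.3) after $4L=2^{5t+5}$ terms. By (2.1), this takes $10t+8\le11t$ products per inversion. It changes no coefficient of a word of length at most $2L$. So it suffices to treat $q=0$, and we may assume $s\le t^2$.

By Lemma 3.2, the sets of gates that label wide nodes of $\mathcal T_1,\dots,\mathcal T_J$ are disjoint. Lemma 3.3 then gives $s\ge Jt/4\ge t^2/(20\log t)$. ∎

### 3.3. Cost and order of convergence

**THEOREM 3.5.** *There are absolute constants $c_1>0$ and $k_0$ with the following property. Assume (1.5) with $k\ge k_0$. If an extended program with $s$ products and $q$ inversions has $\|\widehat X-\Phi\|\le\varepsilon$ for all $W\in\mathcal W_\delta$, then*

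$$s+qk\ge c_1\frac{k^2}{\log k}.$$

*Proof.* Take $t=\lfloor k/250\rfloor$. For large $k$ we have $t>t_0$ and $L\le2^{k/40}\le2^k/8$, so $4\delta L\le\frac12\log\varepsilon^{-1}$. Also $2^k\le\varepsilon^{-2}$ and $(1-\delta)^{-1}\le4^\delta$. For $|w|\le2L$, Lemma 2.3 now gives

$$|f(w)-\varphi(w)|\le\varepsilon\,2^{4\delta L}\le\varepsilon^{1/2}\le2^{-k/4}\le L^{-10}.$$

Apply Lemma 3.4, noting that $11t\le k$. ∎

*Remark 3.1.* In the matrices $W$ of Lemma 2.3, all diagonal entries and all eigenvalues equal 1. Choosing the constants of a program from the diagonal of $W$, as the optimal ADDA does, or from its spectrum therefore cannot evade the bound.

Theorem 3.5 is a worst-case statement. For programs that approach $\Phi$ from below, as ADDA does, there is also a bound for each individual equation.

**THEOREM 3.6.** *Let an extended program have at most $s$ products and at most $q$ inversions, where $s,q\ge2$. Suppose that $\widehat X\le\Phi$ throughout $\mathcal W_\delta$. Let $W\in\mathcal W_\delta$ be any matrix such that, for some $i$ and $j$,*

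$$\tau\overset{\rm def}{=}\min\{P_{(i,i)},\,Q_{(j,j)},\,C_{(i,j)},\,D_{(j,i)}\}>0.\tag{3.6}$$

*Then, for this $W$ and an absolute constant $c_2$,*

$$\|\Phi-\widehat X\|\ge(\tau/2)^{2^{\omega}},\qquad\omega=c_2\big(\sqrt{s\log s}+q\log q\big).$$

*Proof.* Lemma 2.3 shows that $f(w)\le\varphi(w)$ for every word $w$. Choose $t>t_0$ with

$$\frac{t^2}{20\log t}>s+11tq,\qquad t=O\big(\sqrt{s\log s}+q\log q\big).$$

By Lemma 3.4, some word $w$ with $|w|\le2L$ has $\varphi(w)-f(w)>L^{-10}$. This word is admissible, so $w(W)_{(i,j)}\ge\tau^{2L}$. All terms in the series for $\Phi-\widehat X$ are nonnegative. Therefore

$$(\Phi-\widehat X)_{(i,j)}\ge L^{-10}\tau^{2L}\ge(\tau/2)^{2L},$$

and $2L=2^{5t+4}$. ∎

**COROLLARY 3.7.** *Suppose the iterates $\widehat X_j$ of a method are outputs of extended programs with $O(j)$ products and a bounded number of inversions, and that $\widehat X_j\le\Phi$ throughout $\mathcal W_\delta$. Then, for every $W\in\mathcal W_\delta$ satisfying (3.6) and every $\sigma>1$,*

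$$\lim_{j\to\infty}\|\Phi-\widehat X_j\|^{1/\sigma^j}=1.$$

*Proof.* The error is at most 1, and $\omega=o(j)$ in Theorem 3.6. ∎

In particular, no such method converges quadratically on these equations, even if it starts from the exact initial setup of ADDA.

## 4. An inverse-free algorithm

By Lemma 2.1, an inversion with $\|Z\|\le1-1/\kappa$ costs $O(\log\kappa)$ products plus an overhead that depends on the tolerance. ADDA may need $\kappa\approx1/\delta$ for each doubling. We show how to advance by a factor $3b$, instead of 2, using inversions for which $\sum\log\kappa_i=O(b+\log\delta^{-1})$.

### 4.1. Framework

In this section we work with matrices of order $m+n$. The inputs are $I$, $N$, $\Pi_1=\operatorname{diag}(I_m,0)$, and $\Pi_2=\operatorname{diag}(0,I_n)$. One product of such matrices takes at most eight products of blocks.

Let $U,V\ge0$ with $\|U+V\|\le1-\delta$. They define a walk on integer levels that carries a phase in $\{1,\dots,m+n\}$. At each step the walk goes up according to $U$, goes down according to $V$, or dies.

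Let $G(U,V)$ be the matrix of first-passage probabilities from level 1 to level 0. It is the term $x_1$ of the bounded solution of

$$x_l=Ux_{l+1}+Vx_{l-1}\quad(l\ge1),\qquad x_0=I.\tag{4.1}$$

The bounded solution is unique because $\|U+V\|<1$. The following reduction is known [2, 3]. The matrix $T$ in it is, up to signs, the initial setup of ADDA with both parameters equal to 1.

**LEMMA 4.1.** *For $W\in\mathcal W_\delta$, let*

$$T=(I-N/2)^{-1}N/2,\qquad V=T\Pi_1,\qquad U=T\Pi_2.\tag{4.2}$$

*Then $\|U+V\|\le1-\delta$, and the $(2,1)$ block of $G(U,V)$ is $\Phi$.*

*Proof.* We have $U+V=T$ and $\|T\|\le(1-\delta)/(1+\delta)$. Put $R=B-D\Phi$ and $\mathcal R=(I+R)^{-1}(I-R)$. Since $I-R=Q+D\Phi$ is nonnegative with norm at most $1-\delta$, so is $\mathcal R$.

From $W\binom I\Phi=\binom R{-\Phi R}$ and $R(I+\mathcal R)=I-\mathcal R$, we obtain

$$(I+W)\binom{\mathcal R}\Phi=(I-W)\binom I{\Phi\mathcal R}.$$

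As $T=(I+W)^{-1}(I-W)$, the matrix $G=\left(\begin{smallmatrix}\mathcal R&0\\\Phi&0\end{smallmatrix}\right)$ satisfies $G=V+UG^2$. Its powers are bounded and solve (4.1). ∎

For $0<x<a$, let $\mathcal U_a(x)$ and $\mathcal V_a(x)$ be the matrices of probabilities that the walk, started at level $x$, leaves the interval $(0,a)$ at $a$ and at 0, respectively. Observing the walk on the multiples of $a$ gives

$$G(U,V)=\mathcal V_a(1)+\mathcal U_a(1)\,G(U',V'),\qquad U'=\mathcal U_{2a}(a),\quad V'=\mathcal V_{2a}(a).\tag{4.3}$$

A passage over a distance $a$ takes at least $a$ steps. Hence

$$\|G(U',V')\|\le\|U'+V'\|\le\|U+V\|^a.\tag{4.4}$$

Iterating (4.3) with $a=2$ is logarithmic reduction [12]. Our task is to compute the exit matrices cheaply for larger $a$.

### 4.2. Analysis

Fix an integer $b\ge2$, and put

$$\gamma=(8/\delta)^{1/b},\qquad\theta_l=1-\gamma^{-l}.$$

A *down-move* with target $z$ and ceiling $c=z+2b$ runs the walk until it reaches $z$, dies, or is *interrupted*. Before each step from a level $y$, an interruption occurs independently with probability $\min\{1,\gamma^{y-c}\}$. An interruption ends the move and leaves the level and phase unchanged. *Up-moves*, which have a floor in place of a ceiling, are defined symmetrically.

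The interruption probability depends exponentially on the level. This makes each inverse that arises a well-conditioned correction of the preceding one.

**LEMMA 4.2.** *The transition matrices of a down-move, for all starting and ending levels, can be computed from $U$ and $V$ by an extended program with $O(b^2)$ lines. It has at most $2b$ inversions, each with $\|Z\|\le1-1/\gamma$. The same holds for up-moves.*

*Proof.* Start at level $c-l$. Let $G_l$ describe first passage to the next lower level without interruption. Let $Z_l$ describe an upward step followed by a first return, again without interruption. Then $G_0=0$, and for $l\ge1$,

$$Z_l=\theta_lUG_{l-1},\qquad K_l=(I-Z_l)^{-1},\qquad G_l=\theta_lK_lV.$$

Write $\partial$ for the backward difference in $l$. We have $K_1=I$ and $G_1=\partial G_1=\theta_1V$. For $l\ge2$, the following identities determine everything without subtracting matrices:

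$$\begin{aligned}\partial Z_l&=U(\partial\theta_l\,G_{l-1}+\theta_{l-1}\,\partial G_{l-1}),&\Sigma_l&=K_{l-1}\,\partial Z_l,\\K_l&=(I-\Sigma_l)^{-1}K_{l-1},&\partial G_l&=(\partial\theta_l\,K_l+\theta_{l-1}\Sigma_lK_l)V.\end{aligned}\tag{4.5}$$

Here we used $I-Z_l=(I-Z_{l-1})(I-\Sigma_l)$ and $\partial K_l=\Sigma_lK_l$.

To bound $\Sigma_l$, fix a path of upward first return. Let $\pi_i$ be the interruption probabilities along it when it starts at distance $l$ from the ceiling, and $\pi_i'$ those for distance $l-1$. Then $\pi_i\le\pi_i'\le\gamma\pi_i$, so

$$\sum_i\pi_i'\prod_{j<i}(1-\pi_j')\le\gamma\sum_i\pi_i\prod_{j<i}(1-\pi_j).$$

The two sums are the probabilities that the path is interrupted. Let $Z_\infty$ be the first-return matrix without interruptions. Summing over paths gives $Z_\infty-Z_{l-1}\le\gamma(Z_\infty-Z_l)$. Since $Z_\infty\mathbf 1\le\mathbf 1$,

$$\partial Z_l\mathbf 1\le(1-1/\gamma)(Z_\infty-Z_{l-1})\mathbf 1\le(1-1/\gamma)(I-Z_{l-1})\mathbf 1.$$

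Multiplying by $K_{l-1}\ge0$ yields $\|\Sigma_l\|\le1-1/\gamma$.

It remains to record where interruptions occur. Let $H_{l,l'}$ describe interruption at level $c-l'$ before the first passage below the starting level $c-l$. Then $H_{0,0}=I$, $H_{l,l'}=0$ for $l'>l$, and for $l\ge1$,

$$H_{l,l}=\gamma^{-l}K_l,\qquad H_{l,l'}=\theta_lK_lUH_{l-1,l'}\quad(l'<l).$$

The matrices $\mathcal M_{xy}$ of the whole move satisfy $\mathcal M_{zz}=I$, $\mathcal M_{zy}=0$ for $y\ne z$, and

$$\mathcal M_{xy}=H_{c-x,c-y}+G_{c-x}\mathcal M_{x-1,y}\qquad(z<x\le c).$$

These recursions take $O(b^2)$ lines and no further inversions. For up-moves, exchange $U$ and $V$. ∎

**LEMMA 4.3.** *All $\mathcal U_{3b}(x)$ and $\mathcal V_{3b}(x)$ can be computed exactly from $U$ and $V$ by an extended program with $O(b^3)$ lines and $O(b)$ inversions. It satisfies the hypotheses of Lemma 2.1 with $M=8/\delta$ and*

$$\sum_i\log\kappa_i=O(b+\log\delta^{-1}).$$

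*Proof.* Call the levels $0,b,2b,3b$ *marked*. Divide the walk into moves, according to its current level $x$, as follows.

1. For $0<x<b$, make a down-move with target 0.
2. For $2b<x<3b$, make an up-move with target $3b$.
3. For $b<x<2b$, toss a fair coin to choose between a down-move with target $b$ and an up-move with target $2b$.
4. For $x=b$ or $x=2b$, take one ordinary step.

Every move stays in $[0,3b]$ and ends at once on reaching 0 or $3b$. Each has a positive probability of advancing the walk. The chain of moves therefore has the same exit matrices as the walk. Its transition blocks, which we again denote by $\mathcal M_{xy}$, come from Lemma 4.2.

We find the exit matrices by block elimination and back substitution, treating the unmarked levels first. Eliminating level $x$ is the update

$$\mathcal M_{yy'}\leftarrow\mathcal M_{yy'}+\mathcal M_{yx}(I-\mathcal M_{xx})^{-1}\mathcal M_{xy'}.$$

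This takes $O(b^3)$ lines in all. When $x$ is eliminated, $\mathcal M_{xx}$ describes a return to $x$ by moves whose intermediate ends are all at levels already eliminated. For $x=b$ and $x=2b$ the first move is an ordinary step, so $\|\mathcal M_{xx}\|\le1-\delta$. We claim that $\|\mathcal M_{xx}\|\le\frac34$ for unmarked $x$.

Call an interruption *early* if it occurs at distance at least $b$ from the ceiling or floor. The walk survives $i$ steps with probability at most $(1-\delta)^i$. So a move ends in an early interruption with probability at most $\gamma^{-b}/\delta=\frac18$. Call a move *successful* if it ends at a marked level or in death.

Let $b<x<2b$. The coin is independent of the walk. Hence, with probability at least $\frac12$, the walk either dies inside $(b,2b)$ or leaves this interval at the chosen target. Every interruption inside the interval is early. The move is thus successful with probability at least $\frac12-\frac18=\frac38$.

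From any other unmarked level, a move without an early interruption is successful or ends in $(b,2b)$. So from every unmarked $x$, and in every phase, a successful move precedes any return to $x$ with probability at least $\frac78\cdot\frac38>\frac14$. This proves the claim.

In total there are at most $4b$ inversions with $\kappa=\gamma$, at most $3b$ with $\kappa=4$, and two with $\kappa=1/\delta$. Since $b\log\gamma=\log(8/\delta)$, the sum of the logarithms is as stated.

All constants lie in $[0,1]$. The transition blocks and their differences have norm at most 1, and $\|K_l\|\le1/\delta$. Inspection of the formulas now shows that no matrix has norm above $8/\delta$. ∎

### 4.3. The algorithm and its cost

**ALGORITHM 4.1.** Inverse-free algorithm for MARE (1.1) with $W\in\mathcal W_\delta$.

1. Pick an integer $b\ge2$, and set $p=\lceil(k+1)/\log(3b)\rceil$.
2. Compute $U$ and $V$ by (4.2). Set $\widehat G=0$ and $\Lambda=I$.
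3. Repeat $p$ times:
   - compute the exit matrices for the widths $3b$ and $6b$ by Lemma 4.3, applied with $b$ and with $2b$;
   - set $\widehat G\leftarrow\widehat G+\Lambda\,\mathcal V_{3b}(1)$, and then $\Lambda\leftarrow\Lambda\,\mathcal U_{3b}(1)$;
   - set $(U,V)\leftarrow(\mathcal U_{6b}(3b),\mathcal V_{6b}(3b))$.
4. Return the $(2,1)$ block $\widehat X$ of $\widehat G$.

Every inverse is replaced by the product (2.1), as in Lemma 2.1, with $M=8/\delta$ and $\eta=\varepsilon/2$.

**THEOREM 4.4.** *Assume (1.5). Algorithm 4.1 is a positive program, and for all $W\in\mathcal W_\delta$,*

$$0\le\widehat X\le\Phi,\qquad\|\Phi-\widehat X\|\le\varepsilon.$$

(a) *With $b=2$, it uses $O(k^2)$ products.*

(b) *If $\log\log\varepsilon^{-1}\le k^{2/3}$, then with $b=\lceil k^{1/3}\rceil$ it uses $O(k^2/\log k)$ products.*

*Proof.* First let all inverses be exact. By (4.3), the difference between the original matrix $G$ and the final $\widehat G$ is $\Lambda\,G(U,V)\ge0$, with the final values of $\Lambda$, $U$, and $V$. By (4.4) its norm is at most

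$$(1-\delta)^{(3b)^p}\le\exp(-\delta\,2^{k+1})\le\varepsilon^2\le\varepsilon/2.$$

Truncating the inverses lowers the output and changes it by at most $\varepsilon/2$. Lemma 4.1 now gives the assertions about $\widehat X$.

By Lemma 4.3, the exact program has $O(pb^3)$ lines and $O(pb)$ inversions, and $\sum\log\kappa_i=O(p(b+k))$. Also $M/\eta\le\varepsilon^{-4}$. For either choice of $b$, Lemma 2.1 bounds the number of products by

$$O\Big(\frac k{\log b}\Big[b^3+k+b\big(\log k+\log\log\varepsilon^{-1}\big)\Big]\Big).$$

The bracket is $O(k)$ in case (a), because $\log\log\varepsilon^{-1}\le k$. It is $O(k)$ in case (b) by hypothesis. ∎

Theorems 3.5 and 4.4 together give the main result.

**COROLLARY 4.5.** *Assume (1.5), $k\ge k_0$, and $\log\log\varepsilon^{-1}\le k^{2/3}$. The least number of products in a positive program with error at most $\varepsilon$ on $\mathcal W_\delta$ is $\Theta(k^2/\log k)$. In particular, if $\varepsilon=\delta^a$ for a fixed $a\ge1$, then as $\delta\to0$ this number is*

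$$\Theta\left(\frac{\log^2(1/\delta)}{\log\log(1/\delta)}\right).$$

## 5. Comparisons with existing doubling algorithms

Take both parameters of ADDA equal to 1, which is permitted on $\mathcal W_\delta$, and reverse the signs of $E_0$ and $F_0$. By [18, Theorem 3.3], ADDA is then an extended program.

The proof of Lemma 4.1 bounds the Cayley transform $\mathcal R$ by $1-\delta$ in norm. The same bound holds for the complementary equation. Hence [18, (3.25b)] gives

$$\|\Phi-X_j\|\le(1-\delta)^{2^{j+1}},$$

and $\lceil k\rceil$ steps suffice.

The iterates in (1.3) have norm at most 1, and $X_jY_j$ and $Y_jX_j$ have norm at most $1-\delta$. Lemma 2.1 therefore turns ADDA into a positive program with $O(k^2)$ products. For ADSM, the only inversions are those of the setup. They have $\kappa=2$, so the same lemma gives $O(k)$ products.

**TABLE 5.1.** *Operations sufficient for error $\varepsilon$ on $\mathcal W_\delta$. The last row assumes $\log\log\varepsilon^{-1}\le k^{2/3}$.*

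| Method | Equations | Products | Inversions |
|---|---|---|---|
| ADSM with (2.1) in the setup | $D=0$ | $O(k)$ | 0 |
| ADDA | all | $O(k)$ | $O(k)$ |
| ADDA with (2.1) throughout | all | $O(k^2)$ | 0 |
| Algorithm 4.1 | all | $O(k^2/\log k)$ | 0 |

By Theorem 3.5, the quadratic term $XDX$ raises the worst-case cost of positive programs by a factor of at least order $k/\log k$. The theorem also shows that an extended program with $O(k)$ products must contain $\Omega(k/\log k)$ inversions. Thus the number of inversions in ADDA is within a logarithmic factor of the minimum for its number of products.

## 6. Concluding remarks

Among subtraction-free matrix algorithms that work in every size, the inversions in ADDA cannot be removed at a constant-factor cost, although they can be for Sylvester equations. When $\log\log\varepsilon^{-1}\le k^{2/3}$, the cost without them has order exactly $k^2/\log k$. For smaller tolerances, which include the limit $\varepsilon\to0$ with $\delta$ fixed, our two bounds differ by a factor $\log k$. We do not know which is sharp there.

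The results are asymptotic, with constants that we have not tried to optimize, and they concern exact arithmetic. Algorithm 4.1 has not been tested numerically, and we do not claim that it competes with ADDA in practice. The lower bounds do not cover methods designed for one small size, or methods that use other operations such as Kronecker or entrywise products.

## REFERENCES

[1] A. S. Alfa, J. Xue, and Q. Ye, *Accurate computation of the smallest eigenvalue of a diagonally dominant M-matrix*, Math. Comp., 71 (2002), pp. 217–236.

[2] N. Bean, G. T. Nguyen, and F. Poloni, *Doubling algorithms for stationary distributions of fluid queues: A probabilistic interpretation*, arXiv:1801.05981, 2018.

[3] D. A. Bini, B. Meini, and F. Poloni, *Transforming algebraic Riccati equations into unilateral quadratic matrix equations*, Numer. Math., 116 (2010), pp. 553–578.

[4] D. Chistikov and M. Vyalyi, *Re-pairing brackets*, in Proceedings of the 35th ACM/IEEE Symposium on Logic in Computer Science, 2020, pp. 312–326.

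[5] E. Cseresnyes and H. Seiwert, *Regular expression length via arithmetic formula complexity*, arXiv:2012.15617.

[6] S. Fomin, D. Grigoriev, and G. Koshevoy, *Subtraction-free complexity, cluster transformations, and spanning trees*, Found. Comput. Math., 16 (2016), pp. 1–31.

[7] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 225–242.

[8] X. Guo, W. Lin, and S. Xu, *A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation*, Numer. Math., 103 (2006), pp. 393–412.

[9] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[10] B. Iannazzo, M. Najafi Kalyani, and F. Poloni, *The mmatrix toolbox: Componentwise accurate algorithms for M-matrices with triplet representation*, arXiv:2607.05437, 2026.

[11] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM, 29 (1982), pp. 874–897.

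[12] G. Latouche and V. Ramaswami, *A logarithmic reduction algorithm for quasi-birth-death processes*, J. Appl. Probab., 30 (1993), pp. 650–674.

[13] G. T. Nguyen and F. Poloni, *Componentwise accurate fluid queue computations using doubling algorithms*, Numer. Math., 130 (2015), pp. 763–792.

[14] W. Ogden, R. J. Ross, and K. Winklmann, *An "interchange lemma" for context-free languages*, SIAM J. Comput., 14 (1985), pp. 410–415.

[15] V. Y. Pan, M. Kunin, R. E. Rosholt, and H. Kodal, *Homotopic residual correction processes*, Math. Comp., 75 (2006), pp. 345–368.

[16] L. C. G. Rogers, *Fluid models in queueing theory and Wiener–Hopf factorization of Markov chains*, Ann. Appl. Probab., 4 (1994), pp. 390–413.

[17] R. A. Smith, *Matrix equation XA + BX = C*, SIAM J. Appl. Math., 16 (1968), pp. 198–201.

[18] W.-G. Wang, W.-C. Wang, and R.-C. Li, *Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 170–194.

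[19] J. Xue and R.-C. Li, *Highly accurate doubling algorithms for M-matrix algebraic Riccati equations*, Numer. Math., 135 (2017), pp. 733–767.
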